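# A SHORT PROOF OF WEAK* CONVERGENCE OF A FEASIBLE DIRECTIONS ALGORITHM FOR LINEAR TIME-LAG SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

An optimal control problem for a linear time-lag system is considered, with a compact convex control set, continuously differentiable state costs and terminal inequality constraints, and a positive semidefinite quadratic control cost. Teo, Wong and Wu showed that a feasible directions algorithm, started from a feasible control, either jams at a stationary control or generates a sequence which has weak* accumulation points, all of them stationary. A short, self-contained proof of this theorem is given under the same assumptions. It uses neither the adjoint system nor any estimate near non-stationary controls.

## 1. Introduction

In [10], Teo, Wong and Wu studied a feasible directions algorithm for the optimal control of a linear time-lag system with control constraints and nonlinear terminal inequality constraints. The algorithm is due to Polak and Mayne [7], and was carried over to systems with delays in [9]. The convergence results of [7] and [9] concern accumulation points in the norm of $L_\infty$, which need not exist. For linear dynamics, a compact convex control set, continuously differentiable state costs and constraints, and a positive semidefinite quadratic control cost, Theorem 6.2 of [10] gives the following:

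*Started from a feasible control, the algorithm either jams at a control satisfying a first order necessary condition for optimality, or generates an infinite sequence which has weak\* accumulation points, all of which satisfy this condition.*

The proof in [10], the only one known to us, follows the pattern of Polak [5], [6], which remains in use (see [4] for a recent instance). One shows that every iteration near a non-stationary point lowers the cost by a fixed amount. For this, [10] establishes in turn the continuity of the adjoint variables, the upper semicontinuity of the value of the direction-finding subproblem, a local lower bound for the tolerance $\varepsilon$, and a local lower bound for the step length. Several of these steps are referred to proofs in [7], [9] and [11].

Our purpose is to prove the same theorem without this chain of lemmas. At each iterate, the algorithm tries smaller and smaller tolerances until one is accepted. An *accepted* tolerance guarantees a decrease in cost that depends on the tolerance alone, so the accepted tolerances tend to zero. A *rejected* tolerance says that the iterate is nearly stationary. We test this statement against one fixed control and pass to the limit in a single scalar inequality. The same limit argument covers both alternatives of the theorem.

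The ingredients are classical. The $\varepsilon$-active constraints, and the idea of obtaining stationarity from tolerances that tend to zero, go back to Zoutendijk [12]. The step length estimate is of Armijo's type [1]. Showing first that a measure of stationarity tends to zero along the whole sequence is also the approach of Pytlak and Vinter [8] for a different feasible directions method. Azmi and Bernreuther [2] use it to treat weak accumulation points of forward-backward splitting. Our contribution is the resulting short proof of the theorem of [10].

No result of the papers cited is assumed. In particular, we prove the finite termination of the direction-finding procedure, which [10] quotes from [9].

## 2. The problem statement

Let $0=h_0<h_1<\dots<h_s<T$. The state $x(t)\in R^n$ and the control $u(t)\in R^r$ are related by

$$\dot x(t)=\sum_{j=0}^s\{A_j(t)x(t-h_j)+B_j(t)u(t-h_j)\},\qquad t\in(0,T],\tag{1a}$$

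$$x(0)=\Gamma;\qquad x(t)=\phi(t),\quad u(t)=\chi(t),\qquad t\in[-h_s,0),\tag{1b}$$

where $\Gamma$ and the piecewise continuous functions $\phi,\chi$ are given. Let $U\subset R^r$ be compact and convex, and let $\mathcal U$ be the set of measurable functions $u:[0,T]\to U$. The solution of (1), obtained by the method of steps, is denoted by $x(u)$.

The set $\mathcal F$ of feasible controls, assumed nonempty, consists of those $u\in\mathcal U$ for which

$$J^m(u)\equiv g^m(x(u)(T))\le 0,\qquad m=1,\dots,l.\tag{2}$$

The problem $P$ is to minimize over $\mathcal F$ the functional

$$J^0(u)\equiv g^0(x(u)(T))+\int_0^T\{f(t,x(u)(t))+u^T(t)M(t)u(t)\}\,dt.\tag{3}$$

The assumptions of [10] are in force throughout.

(A1) The matrices $A_j$ and $B_j$ are continuous in $t$.

(A2) The matrix $M$ is continuous in $t$, symmetric and positive semidefinite.

(A3) The functions $g^0,\dots,g^l$ and $f$ are continuously differentiable.

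The set $\mathcal U$ is closed, bounded and convex in $L_2$, so it is weakly sequentially compact. Since $\mathcal U$ is bounded in $L_\infty$ and $L_2$ is dense in the separable space $L_1$, the weak topology of $L_2$ and the weak* topology of $L_\infty$ agree on $\mathcal U$ and are metrizable there. Thus every sequence in $\mathcal U$ has a weak* accumulation point in $\mathcal U$, and each such point is the limit of a subsequence.

## 3. Preparatory results

Let $y(w)$ be the solution of (1a) with control $w$ and with all the data in (1b) equal to zero. Then $y$ is linear and $x(u+w)=x(u)+y(w)$. With $K=\sum_j\max_t(\|A_j(t)\|+\|B_j(t)\|)$, the function $Y(t)=\max_{[0,t]}|y(w)|$ satisfies $Y(t)\le K\|w\|_1+K\int_0^tY$. Gronwall's inequality gives

$$|y(w)(t)|\le Ke^{KT}\|w\|_1,\qquad t\in[0,T].\tag{4}$$

Hence all the states $x(u)(t)$, for $u\in\mathcal U$ and $t\in[0,T]$, lie in one closed ball $Z$, and $J^0$ is bounded on $\mathcal U$. By the chain rule, the Fréchet derivatives of the $J^m$ at $u$ are

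$$J^m_u(w)=\langle\nabla g^m(x(u)(T)),y(w)(T)\rangle,\qquad m=1,\dots,l,\tag{5a}$$

$$J^0_u(w)=\langle\nabla g^0(x(u)(T)),y(w)(T)\rangle+\int_0^T\{\langle\nabla_xf(t,x(u)),y(w)\rangle+2u^TMw\}\,dt.\tag{5b}$$

**LEMMA 3.1.** *There are a constant $L$ and a function $\omega$, with $\omega(\theta)\to0$ as $\theta\downarrow0$, such that $|J^m_u(w)|\le L$ and*

$$J^m(u+\theta w)\le J^m(u)+\theta J^m_u(w)+\theta\omega(\theta)\tag{6}$$

*for all $m=0,\dots,l$, $u\in\mathcal U$, $w\in\mathcal U-u$ and $\theta\in(0,1]$.*

PROOF. We have $|y(w)(t)|\le d\equiv\operatorname{diam}Z$, so the bound $L$ follows from (5). Let $\mu$ be a common modulus of continuity of the $\nabla g^m$ on $Z$ and of $\nabla_xf$ on $[0,T]\times Z$. Since $x(u+\theta w)=x(u)+\theta y(w)$, the mean value theorem bounds the first order remainders of $g^m$ and $f(t,\cdot)$ by $\theta d\,\mu(\theta d)$. The remainder of the quadratic term is $\theta^2\int_0^Tw^TMw\,dt$, and this integral is bounded independently of $u$ and $w$. ∎

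**LEMMA 3.2.** *Let $u^k\to u$ in the weak\* topology of $\mathcal U$, and let $v\in\mathcal U$. Then*

$$J^m(u^k)\to J^m(u),\qquad m=1,\dots,l,\tag{7a}$$

$$\limsup_{k\to\infty}J^m_{u^k}(v-u^k)\le J^m_u(v-u),\qquad m=0,\dots,l.\tag{7b}$$

PROOF. By (4), $w\mapsto y(w)(t)$ is a bounded linear map from $L_2$ to $R^n$. Hence $x(u^k)\to x(u)$ pointwise and boundedly, which gives (7a). Since $y(v-u^k)=x(v)-x(u^k)$, dominated convergence shows that all the terms of $J^m_{u^k}(v-u^k)$ in (5) converge to those of $J^m_u(v-u)$, except possibly the term containing $M$. For this term, put $e^k=u^k-u$. Then

$$(u^k)^TM(v-u^k)=u^TM(v-u)+(v-2u)^TMe^k-(e^k)^TMe^k.$$

The integral of the second term on the right tends to zero, and $(e^k)^TMe^k\ge0$ by (A2). This gives (7b). ∎

## 4. Subproblem

For $u\in\mathcal F$ and $\varepsilon\ge0$, define

$$I_\varepsilon(u)\equiv\{0\}\cup\{m\in\{1,\dots,l\}:J^m(u)\ge-\varepsilon\},\qquad 
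\psi_\varepsilon(u)\equiv\min_{w\in\mathcal U-u}\ \max_{m\in I_\varepsilon(u)}J^m_u(w).$$

The choice $w=0$ shows that $\psi_\varepsilon(u)\le0$. The set of *stationary* controls is, as in [10],

$$\mathcal D\equiv\{u\in\mathcal F:\psi_0(u)=0\}.$$

Thus a feasible control $u$ belongs to $\mathcal D$ if and only if

$$\text{for each }v\in\mathcal U\text{ there is an }m\in I_0(u)\text{ with }J^m_u(v-u)\ge0.\tag{8}$$

Search directions are found by the Meyer–Polak proximity algorithm. Fix $u\in\mathcal F$ and $\varepsilon>0$, and let $C$ be the image of $\mathcal U-u$ under the linear map $w\mapsto(J^m_u(w))_{m\in I_\varepsilon(u)}$. This map is weakly continuous on $L_2$, so $C$ is compact and convex. Write $\max\xi$ for the largest component of a vector $\xi$. Then $\psi_\varepsilon(u)=\min_{\xi\in C}\max\xi$. Put

$$b_m=\min_{\xi\in C}\xi_m,\qquad D_a=\{\eta:b_m\le\eta_m\le a\text{ for all }m\in I_\varepsilon(u)\}.$$

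**ALGORITHM 4.1.**

*Step 0.* Set $w=0$, $\xi=0$, $\eta=b$ and $a=\max b$.

*Step 1.* If $\max\xi-\max\eta\le\varepsilon/2$, stop and return $w$ and $\bar\psi=\max\xi$.

*Step 2.* Set $\sigma=\xi-\eta$. Find $\bar w\in\mathcal U-u$ whose image $\bar\xi$ minimizes $\langle\sigma,\cdot\rangle$ on $C$.

*Step 3.* If $\langle\sigma,\bar\xi\rangle\le\langle\sigma,\eta\rangle$, set $\bar\eta=\eta$. Otherwise, increase $a$ by the least amount (possibly zero) for which $D_a$ meets $H=\{\zeta:\langle\sigma,\zeta\rangle=\langle\sigma,\bar\xi\rangle\}$, and choose $\bar\eta\in D_a\cap H$.

*Step 4.* Replace $(\xi,\eta)$ by a closest pair of points of the segments $[\xi,\bar\xi]$ and $[\eta,\bar\eta]$. Replace $w$ by the point of $[w,\bar w]$ corresponding to the new $\xi$. Go to Step 1.

The next lemma is all that we need to know about this procedure. Its distance estimate is the familiar one for nearest point iterations such as Gilbert's [3].

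**LEMMA 4.1.** *Algorithm 4.1 stops after finitely many passes, and its output satisfies*

$$w\in\mathcal U-u,\qquad \bar\psi=\max_{m\in I_\varepsilon(u)}J^m_u(w)\le\psi_\varepsilon(u)+\varepsilon/2.\tag{9}$$

PROOF. Write $\psi=\psi_\varepsilon(u)$ and choose $\xi^*\in C$ with $\max\xi^*=\psi$, so that $\xi^*\in D_\psi$. At Step 0, $\xi$ is the image of $w\in\mathcal U-u$, $\eta\in D_a$ and $a\le\psi$. These properties persist. Indeed, in the second case of Step 3 we have $\langle\sigma,\eta\rangle<\langle\sigma,\bar\xi\rangle\le\langle\sigma,\xi^*\rangle$, so the segment $[\eta,\xi^*]\subset D_\psi$ meets $H$. Hence the new $a$ exists and is at most $\psi$. Step 4 preserves the properties by convexity. In particular, $\max\eta\le\psi$, so (9) holds on stopping.

Let $\rho$ be the diameter of $C\cup D_0$, and let $\sigma^k$ be the value of $\xi-\eta$ after $k$ passes. In both cases of Step 3, $\langle\sigma,\bar\xi-\bar\eta\rangle\le0$. Therefore, for $0\le\theta\le1$,

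$$|\sigma^{k+1}|^2\le|(1-\theta)\sigma^k+\theta(\bar\xi-\bar\eta)|^2\le(1-\theta)^2|\sigma^k|^2+\theta^2\rho^2.$$

Taking $\theta=1/(k+2)$, we obtain $|\sigma^k|^2\le\rho^2/(k+1)$ by induction. The test in Step 1 is met as soon as $|\sigma^k|\le\varepsilon/2$. ∎

## 5. The algorithm and its convergence

The following is Algorithm 6.1 of [10].

**ALGORITHM 5.1.**

DATA: $\alpha,\beta\in(0,1)$, $\varepsilon'>0$ and $u^0\in\mathcal F$. Set $i=0$.

*Step 1.* Set $\varepsilon=\varepsilon'$.

*Step 2.* Apply Algorithm 4.1 to $u^i$ and $\varepsilon$, obtaining $w$ and $\bar\psi$.

*Step 3.* If $\bar\psi>-\varepsilon/2$, *reject* $\varepsilon$: replace it by $\beta\varepsilon$ and go to Step 2. Otherwise *accept* it, and set $\varepsilon_i=\varepsilon$.

*Step 4.* Find the largest $\theta\in\{1,\beta,\beta^2,\dots\}$ such that

$$J^0(u^i+\theta w)-J^0(u^i)\le\alpha\theta\bar\psi,\qquad J^m(u^i+\theta w)\le0,\quad m=1,\dots,l.\tag{10}$$

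*Step 5.* Set $u^{i+1}=u^i+\theta w$, increase $i$ by one, and go to Step 1.

**THEOREM 5.1.** *Assume (A1)–(A3), and let $\{u^i\}$ be generated by Algorithm 5.1 from $u^0\in\mathcal F$. Then all the $u^i$ are feasible, and one of the following holds.*

(i) *The sequence is finite, the algorithm jams in the loop formed by Steps 2 and 3, and the last control belongs to $\mathcal D$.*

(ii) *The sequence is infinite, $\varepsilon_i\to0$, weak\* accumulation points exist, and all of them belong to $\mathcal D$.*

PROOF. *Accepted tolerances.* Let $\delta>0$. With $L$ and $\omega$ as in Lemma 3.1, choose $\tau\in(0,1]$ such that

$$\omega(\theta)\le(1-\alpha)\delta/2,\qquad\theta(L+\omega(\theta))\le\delta,\qquad 0<\theta\le\tau.$$

Suppose that $\varepsilon\ge\delta$ is accepted at a feasible control $u$, so that $\bar\psi\le-\delta/2$. For $0<\theta\le\tau$, (6) and (9) give

$$J^m(u+\theta w)-J^m(u)\le\theta\bar\psi+(1-\alpha)\theta\delta/2\le\alpha\theta\bar\psi<0,\qquad m\in I_\varepsilon(u),$$

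$$J^m(u+\theta w)\le-\varepsilon+\theta(L+\omega(\theta))\le0,\qquad m\notin I_\varepsilon(u).$$

So (10) holds for all such $\theta$. Step 4 therefore ends with $\theta\ge\beta\tau$, the next control is feasible, and the cost falls by at least $\alpha\beta\tau\delta/2$.

This amount depends on $\delta$ but not on $u$, and $J^0$ is bounded. Hence, for each $\delta>0$, only finitely many $\varepsilon_i$ are at least $\delta$. If the sequence is infinite, it follows that $\varepsilon_i\to0$. If it is finite, then, since Steps 2 and 4 always end, every tolerance $\beta^k\varepsilon'$ is rejected at the last control.

*Rejected tolerances.* Let $u^*$ be the last control in the finite case, and any weak* accumulation point in the infinite case; such points exist by Section 2. In both cases there are iterates $z^k$, converging weak* to $u^*$, and numbers $\gamma_k\to0$ such that $\gamma_k$ is rejected at $z^k$. In the finite case, take $z^k=u^*$ and $\gamma_k=\beta^k\varepsilon'$. In the infinite case, take a subsequence $z^k=u^{i(k)}$ converging to $u^*$ with $\varepsilon_{i(k)}<\varepsilon'$, and put $\gamma_k=\varepsilon_{i(k)}/\beta$. By (7a), $u^*\in\mathcal F$.

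By (9), the rejection of $\gamma_k$ implies $\psi_{\gamma_k}(z^k)>-\gamma_k$. Fix $v\in\mathcal U$. For each $k$ there is then an index $m$ such that

$$m\in I_{\gamma_k}(z^k)\qquad\text{and}\qquad J^m_{z^k}(v-z^k)>-\gamma_k.$$

Some $m$ serves for infinitely many $k$. Let $k\to\infty$ through these values. The first relation and (7a) give $m\in I_0(u^*)$. The second and (7b) give $J^m_{u^*}(v-u^*)\ge0$. This is (8), so $u^*\in\mathcal D$. ∎

REMARK 5.1. Membership of $\mathcal D$ is necessary for optimality. If $u^0$ solves $P$, no tolerance can be accepted at $u^0$, for this would produce a feasible control of smaller cost. Hence alternative (i) holds and $u^0\in\mathcal D$.

REMARK 5.2. The proof of Theorem 5.1 uses Algorithm 4.1 only through Lemma 4.1. It therefore applies to any finite procedure whose output satisfies (9). The adjoint system of [10] remains useful for computing $\bar w$, but plays no part in the proof.

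REMARK 5.3. We have read a few misprints in [10] in the evident way. The functionals $J^m_u$ are the Fréchet derivatives, as stated there, although formula (9) of [10] carries a spurious minus sign. The feasibility test (25) of [10] is applied to all $l$ constraints, and the segments in the proximity algorithm are those of Step 4 of Algorithm 4.1.
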